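# The worst-case imbalance of the Equitable Traveling Salesman Problem in Dirac graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Equitable Traveling Salesman Problem (ETSP) asks for a Hamiltonian cycle whose two alternating perfect matchings differ in cost as little as possible. We study this difference in graphs with an even number $n$ of vertices, minimum degree at least $n/2+k$ with $k\ge2$, and costs in $[0,W]$. We prove that some tour has imbalance $O(W(k4^{-k}+1/n))$. For $k\le n/2-2$, there are instances in which every tour has imbalance at least $W\max\{4^{-k},1/(n-2)\}$. Consequently, for integer costs and $2\le W\le cn$, where $c>0$ is an absolute constant, the minimum degree that guarantees an exactly equitable tour is $n/2+\frac12\log_2W+O(1+\log\log W)$. For rational costs, a tour meeting our bound can be found in expected polynomial time.

*Keywords:* Combinatorial optimization; Traveling Salesman Problem; Balanced optimization; Dirac's theorem; Subset sums

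## 1. Introduction

Let $G=(V,E)$ be a graph with an even number $n$ of vertices and a cost $d(e)\in[0,W]$ on each edge. A tour, that is, a Hamiltonian cycle of $G$, splits into two perfect matchings. The *imbalance* of the tour is the absolute difference of their costs, and the tour is *equitable* if this difference is zero. The Equitable Traveling Salesman Problem (ETSP), introduced by Kinable, Smeulders, Delcour, and Spieksma (2017), asks for the minimum imbalance, which we denote by OPT.

Think of two drivers who exchange the wheel in every city. By the theorem of Dirac (1952), they can complete a tour whenever the minimum degree $\delta(G)$ is at least $n/2$. How many more roads do they need in order to share the driving fairly? We show that very few suffice. Each additional unit of minimum degree divides the worst-case imbalance by about four, until it reaches the order $W/n$, which even a complete graph cannot beat.

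The ETSP is a balanced optimization problem in the sense of Martello, Pulleyblank, Toth, and de Werra (1984). Kinable et al. (2017) prove that it is NP-hard and compare exact methods. In their experiments, all the complete symmetric TSPLib instances tested had an equitable tour, and positive optima appeared after edges were deleted. The closest existence theorem that we know is due to Ophelders, Lambers, Spieksma, and Vredeveld (2021): a complete graph of even order at least six with costs in $\{0,1\}$ has an equitable tour.

Related questions have been studied for costs in a finite group. Kane, Lovett, and Rao (2019) find cycles with alternating sum zero in complete bipartite graphs, but these cycles need not be spanning. Boyadzhiyska, Das, Lesgourgues, and Petrova (2025) look for tours that use each color an even number of times, in complete graphs and in Dirac graphs. Balogh, Csaba, Jing, and Pluhár (2020) pursue an opposite aim, namely tours with a large color bias.

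Our goal is to determine how the density of an instance controls its optimum. For $\delta(G)\ge n/2+k$ and $k\ge2$, we prove $\mathrm{OPT}=O(W(k4^{-k}+1/n))$, which is tight up to a factor $O(k)$. We also show that the exponential term is needed only for graphs with a sparse balanced cut.

Several ingredients are borrowed. The division of Dirac graphs into three types is standard; see Krivelevich, Lee, and Sudakov (2014). Subpaths with two routings are used for parity problems by Christoph, Nenadov, and Petrova (2024). Growing a set of subset sums until it becomes periodic is a familiar device for integers and finite groups; see Alon and Freiman (1988) and Alon and Krivelevich (2021). We develop a version for real costs, and combine it with the splitting theorem of Hobby and Rice (1965) so that rounding errors do not accumulate along the tour.

Section 2 states the results and proves the lower bounds. Section 3 introduces the bipartite graphs in which we work, and Section 4 balances a path inside such a graph. The tour is constructed in Section 5. Section 6 treats the running time, and Section 7 concludes.

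## 2. Worst-case analysis

Logarithms have base two. We begin with two obstructions to equity.

**Theorem 1.** *Let $n\ge4$ be even and let $0\le k\le n/2-2$ be an integer.*

*(a) Some instance with minimum degree $n/2+k$ and integer costs in $[0,4^k]$ has no equitable tour.*

*(b) Some instance on $K_n$ with integer costs in $[0,n-2]$ has no equitable tour.*

**Proof.** (a) Partition $V$ into $A,B,T$ with $|A|=|B|=n/2-k-1$ and $|T|=2k+2$. Include all edges except those between $A$ and $B$. Give the vertices $s\in T$ the labels $f(s)=0,1,2,4,\dots,2^{2k}$. An edge from $s$ to $A$ costs $f(s)$, and all other edges cost zero.

Given a tour, let $J$ be the set of vertices of $T$ with exactly one tour neighbor in $A$. The number of tour edges leaving $A$ is even, so $|J|$ is even. Moreover $J\ne\emptyset$, since otherwise the tour could not pass from $A$ to $B$. The two matchings differ in cost by $\sum_{s\in J}\pm f(s)$. This is a nonempty signed sum of distinct powers of two, so it is nonzero.

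(b) Give the edges at one vertex the costs $0,1,\dots,n-2$, and all other edges cost zero. □

After scaling, these instances have $\mathrm{OPT}\ge W4^{-k}$ and $\mathrm{OPT}\ge W/(n-2)$, respectively. Our main result says that nothing much worse can happen.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $n$ is even, $k\ge2$ is an integer, $\delta(G)\ge n/2+k$, and the costs are real numbers in $[0,W]$, then*
$$\mathrm{OPT}\le CW\left(\frac{k}{4^k}+\frac1n\right).$$

**Theorem 3.** *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. Suppose that $n\ge4$ is even, $\delta(G)\ge n/2$, and every partition of $V$ into two equal parts is crossed by at least $\gamma n^2$ edges. Then $\mathrm{OPT}\le C_\gamma W/n$ for all real costs in $[0,W]$.*

Both theorems are proved in Section 5. For integer costs they yield exact equity.

**Corollary 4.** *There are constants $c,C'>0$ such that the following holds for even $n$ and integers $2\le W\le cn$. Every instance with costs in $\{0,\dots,W\}$ and*
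$$\delta(G)\ge \frac n2+\frac12\log W+\frac12\log\log W+C'$$
*has an equitable tour. Minimum degree $n/2+\lfloor\frac12\log W\rfloor$ does not suffice.*

**Proof.** For suitable $c$ and $C'$, Theorem 2 gives $\mathrm{OPT}<1$, and OPT is an integer. The last statement is Theorem 1(a). □

By Theorem 1(b), the restriction $W=O(n)$ is necessary. The remaining gap is related to a classical problem. In Theorem 1(a), the powers of two can be replaced by any $2k+1$ positive integers with distinct subset sums. Erdős and Moser showed that the largest of these is $\Omega(4^k/\sqrt k)$ (Erdős, 1956). Replacing the factor $k$ in Theorem 2 by $o(\sqrt k)$ would improve the order of their bound.

## 3. Cores

**Definition 5.** A bipartite graph $H$ with sides $X,Y$ is an *$(\alpha,\beta)$-core of scale $N$* if:

- (C1) both sides have between $(1-\beta)N$ and $(1+\beta)N$ vertices;
- (C2) every degree is at least $(1/2-\beta)N$;
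- (C3) any $X'\subseteq X$ and $Y'\subseteq Y$ of size at least $(1/2-\alpha)N$ span at least $\alpha N^2$ edges.

Deleting at most $\beta'N$ vertices leaves an $(\alpha,\beta+\beta')$-core. We use this observation without further mention.

A digraph on $m$ vertices is a *robust $(\nu,\tau)$-outexpander* if, for every vertex set $S$ with $\tau m<|S|<(1-\tau)m$, at least $|S|+\nu m$ vertices have at least $\nu m$ in-neighbors in $S$. We need the following theorem of Kühn, Osthus, and Treglown (2010). There is $\tau_0>0$ such that, for fixed $0<\nu\le\tau\le\tau_0$, every sufficiently large robust $(\nu,\tau)$-outexpander with all in- and outdegrees at least $m/3$ has a directed Hamiltonian cycle.

**Lemma 6.** *Fix $0<\alpha\le1/10$ and $0<\beta\le10^{-3}\alpha$. Let $H$ be an $(\alpha,\beta)$-core of sufficiently large scale $N$.*

*(a) Let $3\le\ell\le8$ and $|D|\le\alpha N/2$. Any two vertices whose sides are compatible with the parity of $\ell$ are joined by a path with $\ell$ edges and no inner vertex in $D$.*

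*(b) If $|X|=|Y|$, then any $x\in X$ and $y\in Y$ are joined by a Hamiltonian path.*

*(c) Let $|D|\le\beta N$ and $q=\lfloor N^{1/5}\rfloor$. Let $R$ consist of $q$ random vertices of $X\setminus D$ and $q$ random vertices of $Y\setminus D$. With probability at least $1/2$, the set $R$ together with any at most eight further vertices of $H$ induces an $(\alpha/20,10\beta)$-core of scale $q$.*

**Proof.** (a) Take $\ell-3$ steps greedily. The unused neighbors outside $D$ of the current vertex and of the target form two sets to which (C3) applies. An edge between them completes the path.

(b) Put $m=|X|$, $\tau=\min\{\tau_0,\alpha/4\}$ and $\nu=\alpha\tau/20$. For $S\subseteq X$ with $\tau m<|S|<(1-\tau)m$, let $\Gamma$ be the set of vertices with at least $2\nu N$ neighbors in $S$.

- If $|S|\le(1-\alpha)N/2$, counting the edges at $S$ gives $|\Gamma|\ge(1/2-\beta-2\nu/\tau)N$.
- If $(1-\alpha)N/2<|S|\le(1+\alpha)N/2$, then (C3) gives $|Y\setminus\Gamma|<(1/2-\alpha)N$.
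- If $S$ is larger, then (C2) gives $\Gamma=Y$.

In each case $|\Gamma|\ge|S|+\nu m+1$. Together with (C2), this verifies Hall's condition in $H-\{x,y\}$. Let $x_iy_i$, $1\le i<m$, be a perfect matching of that graph, and put $x_0=x$, $y_0=y$. Draw an arc from $i$ to $j\ne i$ whenever $x_iy_j$ is an edge. This digraph satisfies the hypotheses of the theorem above, and a directed Hamiltonian cycle gives the required path.

(c) For $x\in X$ and $y\in Y$, let $Y_x$ and $X_y$ be their sets of non-neighbors on the opposite side. Consider the $O(N^2)$ quantities $|Y_x\cap R|$, $|X_y\cap R|$ and $e(X_y\cap R,Y_x\cap R)$. By Azuma's inequality, with probability $1-o(1)$ the sizes are within $\beta q$, and the edge counts within $\beta q^2$, of their expectations. In particular, every vertex has at least $(1/2-4\beta)q$ neighbors in $R$.

Put $\sigma=\alpha/15$. Suppose that $X',Y'\subseteq R$ have size at least $(1/2-\sigma)q$ and span fewer than $\sigma q^2$ edges. Some $x\in X'$ has at most $3\sigma q$ neighbors in $Y'$. Hence $|Y_x\cap Y'|\ge(1/2-4\sigma)q$, and at most $5\sigma q$ vertices of $Y_x\cap R$ lie outside $Y'$. Choose $y\in Y'$ in the same way. Then $e(X_y\cap R,Y_x\cap R)\le7\sigma q^2$.

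Scaling back, $X_y$ and $Y_x$ have size at least $(1/2-5\sigma)N$ and span at most $8\sigma N^2$ edges, contrary to (C3). So $R$ satisfies (C3) with $\sigma$, and adding eight vertices preserves it with $\alpha/20$. □

## 4. Balancing a path in a core

From now on $W=1$. In this section, all constants hidden by $O(\cdot)$ are absolute.

### 4.1. Values

A *potential* is a function $p:V\to\mathbb R$. It defines reduced costs $r(uv)=d(uv)-p(u)-p(v)$. Consider a directed path or cycle whose vertices are assigned alternately to sides $X$ and $Y$. Its *value* is the sum of the reduced costs of the steps from $X$ to $Y$, minus that of the steps from $Y$ to $X$.

Reversing the direction negates the value. On a cycle the potential cancels, so the imbalance of a tour is the absolute value of its value.

A *decagon* is a directed cycle with ten edges in a bipartite graph. Its value $v(C)$ lies in $[-5,5]$. Throughout, "disjoint" means vertex-disjoint.

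### 4.2. Subset sums of decagons

The next lemma removes few vertices so that all remaining decagon values lie near a lattice $g\mathbb Z$. It also supplies decagons whose subset sums approximate every small point of that lattice.

**Lemma 7.** *Let $H$ be bipartite with costs in $[0,1]$, let $0<\varepsilon\le1$, and let $L\ge1$ be an integer. There are numbers $g,a>0$, an induced subgraph $H_0$, and families $F_1,F_2,F_3$ of decagons in $H_0$, all mutually disjoint, with the following properties. Here $H_1$ denotes $H_0$ without the vertices of these families.*

*(i) $|V(H)\setminus V(H_1)|=O(1/\varepsilon+L^3)$.*

*(ii) Every decagon of $H_0$ has value $v'+v''$ with $v'\in g\mathbb Z$, $|v'|\le a$ and $|v''|\le4\varepsilon$.*

*(iii) Let $\theta\in g\mathbb Z$ with $|\theta|\le200a$, and let $C_1,\dots,C_\ell$, $\ell\le L$, be decagons of $H_1$, not necessarily distinct or disjoint. Then each $F_i$ has a subfamily with total value $\theta+\sum_jv(C_j)+O(\varepsilon)$.*

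**Proof.** Steps 1 to 3 establish (ii) and construct three families of size $O(1/\varepsilon)$ with the following property:

$$\text{every }\theta\in g\mathbb Z\text{ with }|\theta|\le201a\text{ is within }O(\varepsilon)\text{ of a subfamily sum of each family.}\tag{1}$$

If we reach a graph in which all decagon values have absolute value at most $4\varepsilon$, we take it as $H_0$, with $g=a=\varepsilon$, $v'=0$ and empty families. We call this the *trivial outcome*.

*Step 1: filling holes.* Let $\Omega=(-1400,1400)$ and $\Omega_0=[-1206,1206]$. A *hole* of a finite set $P\subset\Omega$ is a component of $\Omega\setminus P$ of length at least $2\varepsilon$. Define
$$\Phi(P)=\sum_{I\text{ a hole of }P}(|I|-\varepsilon).$$

A *run* starts with $P=\{0\}$. It repeatedly chooses a decagon $C$, disjoint from all decagons chosen so far, such that replacing $P$ by $(P\cup(P+v(C)))\cap\Omega$ decreases $\Phi$ by at least $\varepsilon$, and makes this replacement. It stops when no such decagon exists. A run chooses $O(1/\varepsilon)$ decagons, and every point of $P$ is a subfamily sum of them.

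Call a run successful if no final hole meets $\Omega_0$. If three successive runs are successful, then (ii) and (1) hold with $H_0=H$, $g=\varepsilon$ and $a=6$.

Otherwise stop after the first unsuccessful run, and let $P$ be its final set. Delete the vertices of all chosen decagons to obtain $H'$. Let $a$ be the largest decagon value in $H'$. Unless the trivial outcome applies, $a>4\varepsilon$.

*Step 2: the remaining values lie near a lattice.* Let $v$ be a decagon value in $H'$; then so is $-v$. For each hole $I$, the set $I\setminus(P+v)$ has exactly one component $I^v$ of length at least $2\varepsilon$. Indeed, having none, or at least two, would decrease $\Phi$ by at least $\varepsilon$. Since the run has stopped, we also have
$$\sum_I\bigl(|I|-|I^v|\bigr)<\varepsilon.\tag{2}$$

Every hole is shorter than $a+2\varepsilon$. Otherwise an endpoint of the hole that belongs to $P$, shifted by $a$ or $-a$, would cut it into two parts of length at least $2\varepsilon$, contrary to (2). In particular, holes are shorter than $8$.

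Fix $v\ge0$. Call a hole $J$ a *successor* of a hole $I$, and $I$ a *predecessor* of $J$, if $(I+v)\cap J$ has length at least $2\varepsilon$. A hole $I\subset[-1300,1300]$ has exactly one successor, namely the hole containing $I^{-v}+v$. Symmetrically, it has exactly one predecessor. For corresponding holes in this range,
$$(I+v)\cap J=I^{-v}+v=J^v.$$

The correspondence preserves order. It also maps consecutive holes near $\Omega_0$ to consecutive holes, since a hole between the two successors would have no predecessor.

Number the holes from left to right, with hole $0$ meeting $\Omega_0$, and let $x_j$ be their left endpoints. It follows that the correspondence shifts indices by a constant $s=s(v)\ge0$. Applying (2) to $v$ and $-v$ gives
$$\sum_{j:\ x_0\le x_j\le x_0+20}|x_{j+s}-x_j-v|<2\varepsilon.\tag{3}$$

Put $m=s(a)$. By (3), $0<x_m-x_0<a+2\varepsilon$, so $1\le m\le a/\varepsilon$. Now apply (3), for $v$ and for $a$, to the two sides of the identity
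$$\sum_{j=0}^{m-1}(x_{j+s}-x_j)=\sum_{j=0}^{s-1}(x_{j+m}-x_j).$$
This yields $|mv-sa|<4\varepsilon$. Thus every decagon of $H'$ has value
$$\frac am\,z+v'',\qquad z\in\mathbb Z,\quad|z|\le m,\quad|v''|\le\frac{4\varepsilon}m.\tag{4}$$
Choose $z$ so that reversing the decagon negates it.

*Step 3: generating the lattice.* Start with the graph $H'$. If no decagon of the current graph has $z\ne0$, take the trivial outcome. Otherwise let $b$ be the greatest common divisor of its numbers $z$.

Perform three integer runs. Each starts with $P=\{0\}$. It keeps choosing a decagon, disjoint from those already chosen, for which $(P\cup(P+z))\cap[-202m,202m]$ is larger than $P$, and replaces $P$ by this set. Each run chooses $O(m/b)$ decagons.

Suppose that the decagons disjoint from all three families still have greatest common divisor $b$. Within $[-202m,202m]$, each final set $P$ is closed under adding their numbers $z$. Every multiple of $b$ in $[-201m,201m]$ is a sum of such numbers. We can order the terms by always stepping toward the target, so that the partial sums stay in $[-202m,202m]$. Hence this multiple belongs to $P$.

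In that case take the current graph as $H_0$ and put $g=ba/m$. By (4), a subfamily accumulates an error of only $O(m)\cdot4\varepsilon/m=O(\varepsilon)$. So (ii) and (1) hold.

In the other case, delete the three families and repeat Step 3. Then $b$ at least doubles, or the trivial outcome applies. The total number of chosen decagons is $O(m+m/2+\cdots)=O(1/\varepsilon)$.

*Step 4: adding representatives.* Divide the rectangle of possible pairs $(v',v'')$ into $O(L^2)$ cells with sides at most $a/L$ and $\varepsilon/L$. For each cell in turn, greedily choose decagons of $H_0$ in that cell, disjoint from all members of the families so far. Stop at $3L$ decagons or when none is available, and distribute them evenly over the three families. This defines $F_1,F_2,F_3$ and proves (i).

If a decagon survives in $H_1$, its cell received all $3L$ representatives. Hence $F_i$ contains distinct representatives $B_j$ from the cells of the $C_j$. The difference $\sum v(C_j)-\sum v(B_j)$ is within $\varepsilon$ of a number $\theta_1\in g\mathbb Z$ with $|\theta_1|\le a$. Apply (1) to $\theta+\theta_1$ to obtain (iii). □

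### 4.3. The balancing proposition

Let $H\subseteq G$ be a core of scale $N$, and apply Lemma 7 with $L=\lfloor N^{1/4}\rfloor$. Call the vertices and edges of $H_1$ *ordinary*. Call the vertices of $F_1\cup F_2\cup F_3$ *reserved*, and denote their set by $Z$.

Given a potential, a *piece* is a path in $G$ with at most 20 edges such that:

- it avoids $Z$, and its ends are ordinary;
- its length is even if and only if its ends are on the same side;
- its non-ordinary edges together contribute at most $\varepsilon$ in absolute value to its value.

The vertices of a piece are assigned sides alternately, starting from an end. This overrides the side that an inner vertex may have in $H$. A set is *balanced* if it has equally many vertices on both sides.

**Proposition 8.** *For every $0<\alpha\le1/10$ there are $\beta,K_0,N_0>0$ such that the following holds. Let $H\subseteq G$ be an $(\alpha,\beta)$-core of scale $N\ge N_0$, and let $K_0/N\le\varepsilon\le1$. There is a potential $p:V(H_0)\to[-5,5]$ with the following property, however it is extended to $V$.*

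*Let $D$ be a set of at most $\beta N$ ordinary vertices, and let $x\in X$ and $y\in Y$ be ordinary vertices outside $D$. Let $\mathcal P$ be a family of at most $\beta N$ disjoint pieces avoiding $D\cup\{x,y\}$. Suppose that*
$$U=(V(H_0)\setminus D)\cup V(\mathcal P)$$
*is balanced. If $\theta$ is a signed sum of the reduced costs of at most $N^{1/5}$ ordinary edges, then $G$ has a path from $x$ to $y$ with vertex set $U$ and value $\theta+O(\varepsilon)$.*

**Proof.** Choose $\beta$ small in terms of $\alpha$, and $K_0,N_0$ so large that Lemma 7(i) is at most $\beta N$. The construction sets aside $O(\beta N)$ vertices, so Lemma 6 remains applicable throughout.

*The potential.* By Lemma 6(a), $H_1$ has a spanning tree of depth at most four. Attach each reserved vertex to an ordinary neighbor. Set $p=0$ at the root, and define $p$ elsewhere so that tree edges have reduced cost zero. Then $|p|\le5$.

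The reduced cost of any other edge of $H_0$ is, up to sign, the value of its fundamental cycle, which has length $2\ell\le10$. Join two opposite vertices of this cycle by a path of length $10-\ell$ that otherwise avoids it. This expresses the value of the cycle as the sum of two decagon values. Therefore:

> (∗) The reduced cost of an edge of $H_0$, and also its negative, is a sum of at most two decagon values of $H_0$. For an ordinary edge, the decagons can be chosen in $H_1$.

*Switches.* Use Lemma 6(c) to set aside a set $R$ of $2\lfloor N^{1/5}\rfloor$ ordinary vertices avoiding $D$, $x$, $y$ and the pieces.

Consider a decagon $C=y_1x_1y_2x_2\cdots y_5x_5y_1$ in one of the families. For $i=1,\dots,4$, join $y_i$ to $x_{i+1}$ by a path of length three through unused ordinary vertices. Writing $\leadsto$ for these paths, we have two routings:
$$x_1y_1\leadsto x_2y_2\leadsto x_3y_3\leadsto x_4y_4\leadsto x_5y_5,$$
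$$x_1y_2\leadsto x_3y_4\leadsto x_5y_1\leadsto x_2y_3\leadsto x_4y_5.$$
They have the same ends and the same vertices, and the value of the second exceeds that of the first by $v(C)$. Extend both ends to unused ordinary vertices. We call the result a *switch*. It has 19 edges and initially uses the first routing.

*A preliminary path.* Start at an unused ordinary vertex of $X$. Traverse the switches of $F_1$, then those of $F_2$, then those of $F_3$, each in the displayed direction, and then the pieces. Connect them by ordinary paths of length three or four, and end with such a path at an ordinary vertex of $X$.

This last vertex and the unused vertices of $U\setminus(R\cup\{x,y\})$ form a balanced core. Lemma 6(b) therefore extends our path to a path $T$ covering $U\setminus(R\cup\{x,y\})$.

Divide $T$ into *units*: the switches, the pieces, and the remaining single ordinary edges. By (∗) and Lemma 7(ii), the value of each unit can be written as $u'+u''$ with
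$$u'\in g\mathbb Z,\qquad|u'|\le40a,\qquad u''=O(\varepsilon).$$
For a single edge, $|u'|\le2a$.

*Two cuts.* The theorem of Hobby and Rice (1965) states, for two integrable functions on an interval, that the interval can be cut at no more than two points and the parts given signs so that both signed integrals vanish. Represent each unit by an interval of length one, and apply the theorem to $u'$ and $u''$.

Move a cut that lies inside a switch or piece to the ordinary edge that follows it. Delete the edges containing the cuts, and reverse the parts with negative sign. Each cut changes the signed sum of the numbers $u'$ by at most $82a$, and that of the numbers $u''$ by $O(\varepsilon)$. We obtain at most three disjoint directed paths with ordinary ends and total value
$$\theta_0+O(\varepsilon),\qquad\theta_0\in g\mathbb Z,\quad|\theta_0|\le200a.$$

*Reconnecting and correcting.* The set $R$, the ends of these paths, and $x,y$ induce a core. Start at $x$ and link the paths in their chosen directions through $R$, using Lemma 6(a). Take one more step into $R$ if needed, so as to end on side $X$. Since $U$ is balanced, Lemma 6(b) completes this to a path from $x$ to $y$ covering $U$.

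We have added $O(N^{1/5})$ ordinary edges. By (∗), the value of the path minus $\theta$ equals
$$\theta_0+\sum_{j=1}^{\ell}v(C_j)+O(\varepsilon),$$
where the $C_j$ are decagons of $H_1$ and $\ell=O(N^{1/5})\le L$.

There were at most two cuts, so the switches of some $F_i$ all lie in one part and are traversed in the same direction. Rerouting a subfamily changes the value by its total value, with one common sign. The targets permitted in Lemma 7(iii) are closed under negation. Hence some rerouting leaves the value $\theta+O(\varepsilon)$. □

## 5. Constructing the tour

We now prove Theorems 2 and 3. We may assume that $n$ is large, because Dirac's theorem provides a tour and every tour has imbalance at most $n/2$. For Theorem 2 we may also assume $k\le\log n$, since $k4^{-k}=O(1/n)$ at $k=\lfloor\log n\rfloor$.

Choose a constant $\eta>0$ that is small in terms of the $\beta$ given by Proposition 8 for the parameter $1/10$. For Theorem 3, also require $\eta^2<\gamma$. Put $\alpha=\eta^4/400$. Choose a constant $K$ that is large in terms of $\eta$, and put
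$$\varepsilon=K/n,\qquad M=\lceil25/\varepsilon\rceil+2.$$

### 5.1. Three types of graph

For $S,T\subseteq V$, let $e(S,T)$ count adjacent ordered pairs in $S\times T$. Say that $G$ is of *Type I* if there are no two vertices whose sets $S,T$ of non-neighbors satisfy $|S|,|T|\ge(1/2-\alpha)n$ and $e(S,T)<\alpha n^2$.

Suppose that such sets exist. If $|S\cap T|\ge\sqrt\alpha\,n$, some vertex of $S\cap T$ has at most $2\sqrt\alpha\,n$ neighbors in $S\cup T$. The degree condition then gives $|S\cup T|\le(1/2+2\sqrt\alpha)n$, and hence $|S\cap T|\ge(1/2-4\sqrt\alpha)n$. Otherwise, $S\setminus T$ and $T\setminus S$ both have size at least $(1/2-2\sqrt\alpha)n$.

Adjusting these sets gives a partition $V=A\cup B$ into equal parts of one of two kinds:

- *Type II:* at most $\eta^2n^2/4$ edges lie inside $A$.
- *Type III:* at most $\eta^2n^2/4$ edges join $A$ to $B$.

Type III is excluded by the hypothesis of Theorem 3. For Types I and II we use only $\delta(G)\ge n/2$.

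### 5.2. Outliers

In each case we apply Proposition 8 to one or two disjoint cores. Vertices of $G$ that are neither ordinary nor reserved are *outliers*, and receive potential zero. Each outlier will be assigned a side of a core and will have at least $n/200$ ordinary neighbors on the opposite side.

The outliers, the reserved vertices, and the vertices used below number $O((\eta+1/K)n)+o(n)$ in total. For Type I the term $\eta$ is absent. Thus the size conditions of Proposition 8 hold, and the following choices can be made greedily and disjointly.

*Covering an outlier.* The reduced costs from an outlier $u$ to its ordinary neighbors lie in $[-5,6]$. Among its unused neighbors on the opposite side, two, say $w$ and $w'$, satisfy $|r(uw)-r(uw')|\le\varepsilon$. Then $wuw'$ is a piece, which we call a *cherry*.

*Using an edge between outliers.* Suppose that certain outliers $u$ have been given distinct ordinary neighbors $u^+$. For an edge $uv$ between two of them, call $u^+uvv^+$ its *bridge*, and put
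$$f(uv)=r(u^+u)-r(uv)+r(vv^+)\in[-11,12].$$
Among any $M$ such edges, two have values of $f$ within $\varepsilon$ of each other. Call them a *close pair*. If a close pair is $uv,vw$, then the alternating sum along
$$u^+\,u\,v\,w\,w^+\tag{5}$$
is $f(uv)-f(vw)$. So (5) is a piece whenever $u^+$ and $w^+$ lie on the same side of the same core.

### 5.3. Graphs of Type I

Partition $V$ randomly into equal parts $X,Y$. For any fixed $\beta>0$, with high probability the edges between them form an $(\alpha/20,\beta)$-core of scale $n/2$. This is the argument of Lemma 6(c), applied to the bipartite double cover of $G$ with $X$ and $Y$ as the samples. The same concentration estimates hold, and that argument used (C3) only for sets of non-neighbors.

Apply Proposition 8 and cover each outlier by a cherry, keeping its side. The set $V$ is balanced. Choose an unused ordinary edge $xy$, and take $D=\emptyset$ and $\theta=r(xy)$. Closing the resulting path with $yx$ gives a tour of imbalance $O(\varepsilon)$.

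### 5.4. Graphs of Type II

A vertex of $A$ has at most as many non-neighbors in $B$ as it has neighbors in $A$. Hence at most $\eta^2n^2/2$ pairs between $A$ and $B$ are missing. Call a vertex *atypical* if it misses more than $\eta n$ vertices of the other part. There are at most $\eta n$ such vertices. Put each in the part where it had fewer neighbors.

Next, while the parts are unequal and a vertex of the larger part has at least $n/100$ neighbors in that part, move it across and declare it atypical. This takes at most $\eta n$ moves. Every vertex now has at least $n/100-O(\eta n)$ typical neighbors in the other part. Rename the parts so that $|B|=n/2+t$, where $0\le t\le\eta n$.

If $t=0$, let $J$ be empty. Otherwise $G[B]$ has minimum degree at least $t$, hence at least $tn/4$ edges, and maximum degree below $n/100$. Put $h=\lceil M/t\rceil$. We claim that $G[B]$ contains a subgraph $J$ with exactly $5ht$ edges and maximum degree at most $h$.

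To see this, take a maximal subgraph of maximum degree at most $h$. If it had fewer than $5ht$ edges, fewer than $10t$ of its vertices would have degree $h$. These vertices meet all other edges of $G[B]$. That would leave $G[B]$ with fewer than $5ht+tn/10<tn/4$ edges, a contradiction.

The edges of $J$ cover at most $10(M+t)$ vertices. Remove these and the atypical vertices. The remaining edges between $A$ and $B$ form a nearly complete bipartite graph, and thus a $(1/10,O(\eta+1/K))$-core of scale $n/2$. Apply Proposition 8, and give the vertices $u$ of $J$ distinct ordinary neighbors $u^+\in A$.

Choose $t$ mutually disjoint close pairs in $J$. Each choice excludes at most $4h$ edges, so at least $ht\ge M$ edges are always available. Turn each pair into a piece:

- If its edges share a vertex, use (5). The middle vertex is reassigned from $B$ to $A$.
- If its edges are disjoint, join their bridges end to end by an ordinary path of length four. The bridges occupy positions 1–3 and 8–10, so their values of $f$ occur with opposite signs. Four vertices are reassigned from $B$ to $A$, and three from $A$ to $B$.

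Each piece transfers a net total of one vertex from $B$ to $A$. After all $t$ pieces, $V$ is balanced. Cover the remaining outliers by cherries and finish as in Section 5.3. The imbalance is $O(\varepsilon)$, which completes the proof of Theorem 3. □

### 5.5. Graphs of Type III

Now call a vertex *atypical* if it has more than $\eta n$ neighbors in the other part. There are at most $\eta n$ such vertices. Put each in the part where it had more neighbors. A typical vertex misses only $O(\eta n)$ vertices of its own part, and every vertex has at least $n/4-O(\eta n)$ typical neighbors there.

Split $A$ into $X_A,Y_A$ and $B$ into $X_B,Y_B$, as evenly as possible. A random choice ensures, with high probability, that every vertex has at least $n/10$ typical neighbors in each half of its own part.

*Crossing edges.* Every vertex of the smaller part has a neighbor in the other part, so there are at least $n/3\ge M$ crossing edges. Moreover, $G$ is $(2k+2)$-connected: after deleting $2k+1$ vertices, every component has at least $n/2-k$ vertices, and there is no room for two. By König's theorem, the crossing edges contain a matching of size $2k+2$. Let $J$ consist of this matching together with any $M$ crossing edges.

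Remove the vertices of $J$, the atypical vertices, and $10k$ further *spare* vertices from each of the four halves. The remaining edges between $X_A,Y_A$ and between $X_B,Y_B$ form two $(1/10,O(\eta+1/K))$-cores of scale $n/4$. Apply Proposition 8 to both.

Give the vertices $u$ of $J$ distinct ordinary neighbors, with $u^+\in X_A$ if $u\in A$ and $u^+\in Y_B$ if $u\in B$. A bridge then has value $f$ when traversed from $A$ to $B$, and $-f$ in the opposite direction.

*Selecting the bridges.* Set aside a close pair in $J$. At least $m=2k-2\ge2$ edges of the matching are disjoint from it; fix $m$ of them.

We use the variance argument of Erdős and Moser. There are $\Omega(2^m/\sqrt m)$ subsets of these edges of size $\lfloor m/2\rfloor$, and the sum of $f$ over a random one has variance $O(m)$. By Chebyshev's inequality, half of the sums lie in an interval of length $O(\sqrt m)$. Hence two distinct subsets have sums differing by $O(m2^{-m})$; for bounded $m$ this is immediate. Removing their intersection gives disjoint sets $J_+,J_-$ of a common size $j\ge1$ with
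$$\Bigl|\sum_{e\in J_+}f(e)-\sum_{e\in J_-}f(e)\Bigr|=O(k4^{-k}).\tag{6}$$

We need $j\equiv|A|\pmod2$. If this fails, use the close pair as follows.

- If its edges are disjoint, add one to $J_+$ and the other to $J_-$. This increases $j$ by one and changes (6) by at most $\varepsilon$.
- If they share a vertex, move that vertex to the other part and use (5) as a piece for the core of that part. This changes $|A|$ by one.

Since $n$ is even, we now have $j\equiv|A|\equiv|B|\pmod2$.

*Completing the tour.* Let $A^*$ and $B^*$ be the parts without the endpoints of the edges in $J_+\cup J_-$. Each part loses $2j$ vertices. In each of $A^*$ and $B^*$, the difference between the two side sizes is $O(k)$ and has the parity of $j$. Changing the side of a spare vertex changes this difference by two. We can therefore arrange that $A^*$ has a surplus of $j$ on side $X$, and $B^*$ a surplus of $j$ on side $Y$. Cover all remaining outliers by cherries.

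Arrange the bridges cyclically, alternating between $J_+$, traversed from $A$ to $B$, and $J_-$, traversed from $B$ to $A$. This leaves $j$ gaps with both ends in $X_A$, and $j$ gaps with both ends in $Y_B$. In each core, fill $j-1$ gaps with ordinary paths of length four. In the last gap, first take one ordinary step, so that its ends lie on opposite sides.

In each part, the vertices still to be covered, together with these two ends, are now balanced. Apply Proposition 8 in each core, with $D$ consisting of the other ordinary vertices already on the tour. Choose $\theta$ to cancel the at most $4j$ ordinary edges already used in that core.

The result is a single Hamiltonian cycle. Its value is that of the bridges plus $O(\varepsilon)$. By (6), its imbalance is $O(k4^{-k}+1/n)$. This proves Theorem 2. □

## 6. Running time

**Theorem 9.** *For rational costs, the tours of Theorem 2, of Theorem 3 with fixed $\gamma$, and of Corollary 4 can be found in expected polynomial time.*

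**Proof.** Instances of bounded size are solved by enumeration. For the others, the type of $G$ is determined by checking all pairs of vertices. Each random choice succeeds with probability at least $1/2$. Its success follows from polynomially many degree and edge counts, so we can check these and repeat if necessary. The directed Hamiltonian cycle in Lemma 6(b) can be found in polynomial time by Christofides, Keevash, Kühn, and Osthus (2012).

In Lemma 7 we enumerate the $O(n^{10})$ decagons and store a subfamily for each point of $P$. In Step 1, discard a point whenever its two neighbors in $P$ are less than $2\varepsilon$ apart. This leaves the holes unchanged and keeps $|P|=O(1/\varepsilon)$. The proof applies to the thinned set, since it uses only that $P$ is a nonempty set of subfamily sums. The sets in Step 3 also have size $O(1/\varepsilon)$.

The two cuts in Proposition 8 are found by trying all pairs of edges and all signs. Section 5.5 examines at most $4^k\le n^2$ subsets. All other steps are greedy choices or bipartite matching computations, and all numbers have polynomial encoding length. □

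## 7. Conclusion

For minimum degree at least $n/2+k$, with $2\le k\le n/2-2$, the worst-case optimum of the ETSP is $W(4^{-k}+1/n)$ up to a factor $O(k)$. The first term comes from a small set of cities connecting two regions, and the second from a single city with many different edge costs. For integer costs of at most a small constant times $n$, a logarithmic excess over Dirac's bound forces an equitable tour, which can be found in expected polynomial time.

We have not closed the factor $k$, and Theorem 2 does not cover $k\in\{0,1\}$. Our constants are large, so the algorithm is of theoretical interest. It also remains open which conditions force a small imbalance in sparse graphs, such as the edge-deleted instances of Kinable et al. (2017).
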